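\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ms}{\mathcal{M}^*}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Counting the variables correlated with a response:\\ a sharp model-free threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we estimate the number $s$ of explanatory variables, among $p$, that are correlated with a response. There are $n$ observations, with $p\to\infty$ and $\log p=o(n)$. No model links the variables. We assume a moment condition of some order larger than two on the variables and on their products with the response, and a summability condition on pairwise covariances. Suppose that $s\ge p^{1-\beta}$ with $1/2<\beta<1$, and that the nonzero standardized covariances, which may all be different, are at least $\sqrt{2\rho\log(p)/n}$ in absolute value. We identify the critical value $\rho^*(\beta)$ as the solution of an extremal problem for subharmonic functions. Above it, $s$ can be estimated with a vanishing relative error. Below it, $s$ cannot be estimated uniformly within any constant factor, even with Gaussian noise. The threshold lies strictly between the detection boundary of Ingster, Donoho and Jin and the threshold $2\beta-1$ of Meinshausen and Rice. It is equivalent to $\frac4\pi(\beta-\frac12)$ as $\beta\downarrow\frac12$.
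\end{abstract}

\tableofcontents

\section{Introduction, objectives and notations}

Consider a response $Y$ and explanatory variables $X^{(1)},\ldots,X^{(p)}$, and suppose that $n$ independent copies of the whole vector are observed. We call \emph{active} the variables indexed by
\[
\Ms=\{1\le j\le p\,;\ \Cov(X^{(j)},Y)\neq0\},\qquad\text{and we set}\qquad s=|\Ms| .
\]
Our objective is to find how strong the covariances have to be for $s$ to be estimable, when no model links $Y$ to the $X^{(j)}$'s and each variable has its own unknown distribution.

The question comes from the work of Dedecker, Taupin and Tocquet \cite{DTT}, who screen for $\Ms$ by thresholding the studentized marginal slopes. Their bound for the Sure Screening Property depends on $s$, and the first thing they ask of their genomic data is whether $s$ is small. Their rule has a prescribed False Positive Rate $q$, so it selects about $s+q(p-s)$ variables, and one may try to read $s$ off this count. However, they control the rate up to an error of order $n^{-1/2}\log n$, under moments of order 12. This leaves an uncertainty of order $p\,n^{-1/2}\log n$ on the count, which may be much larger than $s$.

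To our knowledge, the answer is not known even in the Gaussian sequence model, where one observes independent variables $Z_j\sim\mathcal N(\theta_j,1)$. Suppose that $s=p^{1-\beta}$ of the $\theta_j$'s are nonzero, with $1/2<\beta<1$, and that these are at least $\sqrt{2\rho\log p}$. Ingster \cite{Ing} and Donoho and Jin \cite{DJ} showed that the critical value of $\rho$ for testing $s=0$ is
\[
\rho_{\rm det}(\beta)=\beta-\tfrac12\quad\text{if }\beta\le\tfrac34,\qquad
\rho_{\rm det}(\beta)=\big(1-\sqrt{1-\beta}\big)^2\quad\text{if }\beta>\tfrac34 .
\]
The critical value for identifying the active variables with $o(s)$ errors is $\beta$, see \cite{GJWY}. For the estimation of $s$, Meinshausen and Rice \cite{MR} obtained consistency when $\rho>2\beta-1$, by counting the small $p$-values. Cai, Jin and Low \cite{CJL} reached the whole region $\rho>\rho_{\rm det}(\beta)$, under the assumption that all the nonzero means are \emph{equal}. Jin \cite{Jin} introduced Fourier estimators suited to denser situations, and Carpentier and Verzelen \cite{CV} found the separation distances for testing the value of $s$ up to constant factors.

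We shall see that, for unequal means, neither $\rho_{\rm det}(\beta)$ nor $2\beta-1$ is the threshold. Throughout the paper we write $z=x+iy$ and
\[
L=\log p,\qquad a=\beta-\tfrac12,\qquad b=\tfrac12(1-\beta),\qquad s_0=p^{1-\beta}=p^{2b}.
\]
Let $\mathcal U(a,b)$ be the set of subharmonic functions $u$ on $\C$ such that
\begin{equation}\label{U}
u\le0\ \text{ on }\R,\qquad u(z)\le|z|^2-a\quad\text{and}\quad u(z)\le y^2+b\ \text{ on }\C .
\end{equation}
The threshold is
\begin{equation}\label{rhostar}
\rho^*(\beta)=\inf\big\{\tau^2\,;\ \tau>0\text{ and }u(\tau)=0\text{ for some }u\in\mathcal U(a,b)\big\}.
\end{equation}
We prove that $\rho_{\rm det}(\beta)<\rho^*(\beta)<2\beta-1$ for every $\beta\in(1/2,1)$, and that $\rho^*(\beta)/\rho_{\rm det}(\beta)\to4/\pi$ as $\beta\downarrow1/2$.

We also prove that this threshold is attained in the model-free setting, as soon as $\log p=o(n)$ and under the conditions given below. A normal approximation would not be enough for this. When $\rho<\beta$, counting the small $p$-values already requires null tail probabilities with a relative accuracy of order $p^{\rho-\beta}$. If $p$ grows faster than every power of $n$, this is out of reach of Berry--Esseen bounds, moderate deviation theorems and Edgeworth expansions of fixed order. We refer to Delaigle, Hall and Jin \cite{DHJ} for the effect of such calibration errors on detection. Our estimator uses elementary symmetric polynomials in the data, whose first two moments can be computed exactly for every distribution.

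Let us now state the conditions. With $\tilde X^{(j)}=X^{(j)}-\E X^{(j)}$ and $\tilde Y=Y-\E Y$, set
\[
\zeta_j=\tilde X^{(j)}\tilde Y,\qquad c_j=\E\zeta_j,\qquad\sigma_j=\|\zeta_j\|_2,\qquad r_j=c_j/\sigma_j\in[-1,1].
\]
For a weakly correlated variable, $\sqrt n\,r_j$ plays the role of $\theta_j$. We fix $\nu>2$, $K\ge1$, and two sequences $p=p_n$ and $D=D_n\ge1$ such that
\begin{equation}\label{regime}
p\to\infty,\qquad\log p=o(n),\qquad\log D=o(\log p).
\end{equation}
For $\rho>0$, let $\mathcal P_n(\rho)$ be the set of laws of $(Y,X^{(1)},\ldots,X^{(p)})$ with the three following properties.
\begin{itemize}
\item[(M)] For all $j$, \ $0<\sigma_j<\infty$ \ and \ $\|\zeta_j\|_\nu+\|\tilde X^{(j)}\|_\nu\|\tilde Y\|_\nu\le K\sigma_j$.
\item[(D)] There are numbers $d_{jk}\ge0$ with $\max_j\sum_{k\ne j}d_{jk}\le D$ such that, whenever $j\neq k$ are both active or both inactive,
\[
|\Cov(\zeta_j,\zeta_k)|+\Var(Y)\,|\Cov(X^{(j)},X^{(k)})|\le\sigma_j\sigma_k\big(d_{jk}+K|r_j|+K|r_k|\big).
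\]
\item[(S)] For all $j\in\Ms$, \ $|r_j|\ge\sqrt{2\rho L/n}$.
\end{itemize}
The variables may be discrete or heavy-tailed. Condition (D) involves only covariances, and requires no independence. Its terms in $|r_j|$ and $|r_k|$ allow for the correlation that two active variables inherit from $Y$. As in \cite{DTT}, nothing is assumed on the dependence between active and inactive variables.

Section \ref{sec2} contains the two lemmas behind the estimator, and the bounds on $\rho^*$. In Section \ref{sec3} we define the estimator and state the two main theorems. Section \ref{sec4} gives examples, and Section \ref{sec5} contains the proofs.

We denote by $\varphi$ the standard Gaussian density, extended to $\C$, and we set $\varphi_\theta=\varphi(\cdot-\theta)$. The variable $W$ is a standard complex Gaussian, with density $\pi^{-1}e^{-|z|^2}$. The constants $c,C>0$ may change from line to line, and depend neither on $n$ nor on the law in $\mathcal P_n(\rho)$. The terms $o(1)$ are uniform over this class and over the indices $j,k$.

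\section{An exact moment identity and the extremal problem}\label{sec2}

For a finite sequence $\xi=(\xi_1,\ldots,\xi_M)$ of real numbers, let $e_k(\xi)$ be the coefficient of $z^k$ in $\prod_{l\le M}(1+z\xi_l)$. For an entire function $f$, set
\begin{equation}\label{fhat}
\widehat f(\xi)=\sum_{k=0}^Mf^{(k)}(0)\,e_k(\xi).
\end{equation}
We start with two lemmas. The first one is a special case of the Fock space isometry for Poisson processes (see Last and Penrose \cite{LP}), of which we give a direct proof.

\begin{Lemma}\label{fock}
Let $(\xi_l,\xi_l')_{l\ge1}$ be i.i.d.\ pairs of real random variables, and let $M$ be an independent Poisson variable with mean $\Lambda$. Assume that $\Lambda\E\xi_1^2\le1$ and $\Lambda\E\xi_1'^2\le1$. Set $\xi=(\xi_l)_{l\le M}$, $\xi'=(\xi'_l)_{l\le M}$ and
\[
\theta=\Lambda\E\xi_1,\qquad\theta'=\Lambda\E\xi_1',\qquad R=\Lambda\E(\xi_1\xi_1').
\]
Let $f$ be entire, real on $\R$, with $|f(z)|\le Ce^{\kappa|z|^2/2}$ for some $\kappa<1$. Then
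\begin{equation}\label{iso}
\E\big[\widehat f(\xi)\widehat f(\xi')\big]=\sum_{k\ge0}\frac{R^k}{k!}f^{(k)}(\theta)f^{(k)}(\theta').
\end{equation}
Moreover, for $0\le\delta\le1$,
\begin{equation}\label{norm}
\sum_{k\ge0}\frac{\delta^k}{k!}f^{(k)}(\theta)^2=\E\big|f(\theta+\sqrt\delta\,W)\big|^2 .
\end{equation}
\end{Lemma}

The statistic $\widehat f(\xi)$ is designed to estimate $f(\theta)$. To count the active variables, we need a function $f$ that vanishes at $0$ and is close to $1$ at every admissible signal. By \eqref{norm}, the price in variance is the growth of $f$ in the complex plane. This explains \eqref{U}, where $u(z)$ stands for $L^{-1}\log|f(\sqrt{2L}\,z)|$. The three constraints correspond to the bias, to the variance due to the inactive variables, and to the variance due to the active ones. The second lemma goes back from $u$ to $f$.

\begin{Lemma}\label{testfunction}
Let $\beta\in(1/2,1)$ and $\rho>\rho^*(\beta)$. There exist $\kappa\in(0,1)$ and $\eta\in(0,b)$ such that, for every large $p$, some entire function $f$, real on $\R$ and with $f(0)=0$, satisfies
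\begin{enumerate}
\item[\rm(i)] $|f(z)|\le p^{-a-\eta}e^{\kappa|z|^2/2}$ on $\C$;
\item[\rm(ii)] $|f(z)|\le p^{b-\eta}e^{\kappa y^2/2}$ on $\C$;
\item[\rm(iii)] $|f(z)-1|\le p^{-\eta}$ if $z$ is within distance $2\eta\sqrt L$ of $\{\theta\in\R\,;\,|\theta|\ge\sqrt{2\rho L}\}$.
\end{enumerate}
\end{Lemma}

We have no closed formula for $\rho^*$. The main result of this section locates it.

\begin{Proposition}\label{bounds}
For every $\beta\in(1/2,1)$,
\begin{equation}\label{fourpi}
\frac4\pi\Big(\beta-\frac12\Big)\le\rho^*(\beta)\le\frac4\pi\Big(\beta-\frac12\Big)\exp\Big(\frac{2\beta-1}{2\pi(1-\beta)}\Big)
\end{equation}
and
\begin{equation}\label{strict}
\rho_{\rm det}(\beta)<\rho^*(\beta)<2\beta-1 .
\end{equation}
\end{Proposition}

For given covariances, $\rho$ is proportional to the sample size. Hence, for $\beta$ close to $1/2$, counting needs about $4/\pi\approx1.27$ times as many observations as Gaussian detection. The threshold of \cite{MR} corresponds to a factor $2$.

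\section{Theoretical guarantees for model-free counting}\label{sec3}

\subsection{Consistency above the threshold}

Fix $\beta\in(1/2,1)$ and $\rho>\rho^*(\beta)$, and let $f$ and $\eta$ be given by Lemma \ref{testfunction}. The estimator is defined for large $n$. Set
\[
m=\big\lceil(n/L)^{1/8}\big\rceil,\qquad J=2\lceil8L\rceil+1,\qquad\delta_n=1/\log m .
\]
By \eqref{regime}, $m\to\infty$ and $Jm^7=o(n)$. Cut the sample into disjoint blocks of $m$ observations. On each block, compute the unbiased empirical covariance $U_j$ of $X^{(j)}$ and $Y$, with denominator $m-1$.

\medskip\noindent
\emph{First step.} A pilot sample is formed of $J$ groups of $m^6$ blocks. Let $\widehat c_j$ and $\widehat v_j$ be the medians, over the groups, of the group averages of $U_j$ and of $U_j^2$. These are the usual medians of means (see \cite{LM}). The variables in
\[
\mathcal S=\big\{j\,;\ |\widehat c_j|\ge m^{-2}\sqrt{\widehat v_j}\big\}
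\]
are counted directly.

\medskip\noindent
\emph{Second step.} There remain $N\sim n/m$ blocks, with empirical covariances $U_{j,1},\ldots,U_{j,N}$. Draw an independent Poisson variable $M$ with mean $\Lambda=N-N^{2/3}$. If $M>N$, set $\widehat s=0$. Otherwise, with the notation \eqref{fhat}, set
\begin{equation}\label{shat}
\xi^{(j)}_l=U_{j,l}\sqrt{\frac{1-\delta_n}{\Lambda\widehat v_j}}\quad(j\notin\mathcal S,\ l\le M),
\qquad\qquad
\widehat s=|\mathcal S|+\sum_{j\notin\mathcal S}\widehat f\big(\xi^{(j)}\big).
\end{equation}
The estimator uses only marginal statistics, and does not depend on $\nu$, $K$ or $D$.

\begin{Theorem}\label{upper}
Assume \eqref{regime}, and let $\beta\in(1/2,1)$ and $\rho>\rho^*(\beta)$. Then
\[
\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n(\rho)}\Prob_P\Big(|\widehat s-s|>p^{-\eta/2}\big(s+p^{1-\beta}\big)\Big)=0 .
\]
In particular, $\widehat s/s\to1$ in probability, uniformly over the laws in $\mathcal P_n(\rho)$ for which $s\ge p^{1-\beta}$.
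\end{Theorem}

One can adapt to $(\beta,\rho)$ over any finite grid. Take $\beta_1<\cdots<\beta_k$ and $\rho_i=\rho^*(\beta_i)+\epsilon$ with $\epsilon>0$, and let $\widehat s_i$ be the corresponding estimators. Keep the first one such that $\widehat s_i\ge p^{1-\beta_i}/2$. Suppose that $P\in\mathcal P_n(\rho_l)$ and $s\ge p^{1-\beta_l}$ for some unknown $l$. Since $\rho^*$ is nondecreasing, Theorem \ref{upper} applies to every $i\le l$. With probability tending to one, the index $i$ that is kept is then at most $l$, and $|\widehat s_i-s|\le o(1)(s+2\widehat s_i)$. Hence $\widehat s_i/s\to1$.

\subsection{Impossibility below the threshold}

In the next theorem, the infimum is over all estimators. They may be randomized, and need not be built on marginal statistics.

\begin{Theorem}\label{lower}
Assume \eqref{regime} and $K\ge2\sqrt\nu$, and let $\beta\in(1/2,1)$ and $0<\rho<\rho^*(\beta)$. Then, for every $B>1$,
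\[
\liminf_{n\to\infty}\ \inf_{\tilde s}\ \sup_{\substack{P\in\mathcal P_n(\rho)\\ s_0\le s\le9B^2s_0}}\Prob_P\big(\tilde s\notin[s/B,\,Bs]\big)\ge\frac12 .
\]
\end{Theorem}

The proof uses only a binary response, independent Gaussian noise and positive covariances. So knowing the distribution of the noise does not lower the threshold. The argument rests on the convex duality between Le Cam's method and additive estimators, which is due to Donoho and Liu \cite{DL}, Juditsky and Nemirovski \cite{JN}, and Polyanskiy and Wu \cite{PW}. The last paper also treats the resulting extremal problems by complex analysis, for other functionals.

\section{Examples}\label{sec4}

\subsection{Binary response}
Suppose that $X^{(j)}=\mu_j+\lambda_j\tilde Y+\varepsilon^{(j)}$ with $\E(\varepsilon^{(j)}\mid Y)=0$. This always holds when $Y$ is binary, as in the genomic example of \cite{DTT}. The left hand side in (D) is then at most
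\[
|c_jc_k|\,\frac{\E\tilde Y^4}{\Var(Y)^2}+\big|\E\big(\varepsilon^{(j)}\varepsilon^{(k)}\tilde Y^2\big)\big|+\Var(Y)\big|\E\big(\varepsilon^{(j)}\varepsilon^{(k)}\big)\big| .
\]
Assume (M) and $\E\tilde Y^4\le K\Var(Y)^2$. If the conditional correlation of $X^{(j)}$ and $X^{(k)}$ given $Y$ is at most $\gamma_{jk}$ in absolute value, the inequality in (D) holds with $d_{jk}=(1+K^2)\gamma_{jk}$. This covers geometrically decaying correlations. It also covers conditionally uncorrelated clusters of $p^{o(1)}$ variables, with arbitrary dependence inside each cluster.

\subsection{The Gaussian sequence model}\label{gauss}
Let $Y$ be uniform on $\{-1,1\}$, and let
\begin{equation}\label{submodel}
X^{(j)}=Y\big(\theta_j/\sqrt n+\varepsilon^{(j)}\big),
\end{equation}
where the $\varepsilon^{(j)}$'s are independent standard Gaussian variables, independent of $Y$. Then $\zeta_j=\theta_j/\sqrt n+\varepsilon^{(j)}$ and $r_j=\theta_j/(n+\theta_j^2)^{1/2}$. We have $\|\tilde X^{(j)}\|_\nu=\|\zeta_j\|_\nu\le|c_j|+\sqrt{\nu-1}\le\sqrt\nu\,\sigma_j$, so (M) holds if $K\ge2\sqrt\nu$. For $j\ne k$, $\Cov(\zeta_j,\zeta_k)=0$ and $\Cov(X^{(j)},X^{(k)})=c_jc_k$, so (D) holds with $d_{jk}=0$.

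The statistics $Z_j=n^{-1/2}\sum_iX_i^{(j)}Y_i$ are sufficient for $\theta$, and they are independent with laws $\mathcal N(\theta_j,1)$. Taking $n=p$ in Theorem \ref{upper} and in the proof of Theorem \ref{lower}, we see that $\rho^*(\beta)$ is also the threshold in the Gaussian sequence model. The table gives the bounds \eqref{fourpi}, rounded outwards.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$\beta$ & $\rho_{\rm det}(\beta)$ & $\rho^*(\beta)$ belongs to & $2\beta-1$\\\hline
0.55 & 0.05 & $[0.063,\ 0.066]$ & 0.10\\
0.60 & 0.10 & $[0.127,\ 0.138]$ & 0.20\\
0.70 & 0.20 & $[0.254,\ 0.315]$ & 0.40\\\hline
\end{tabular}
\end{center}
These statements are asymptotic, and the function $f$ comes from an existence theorem. We make no claim on the numerical performance of \eqref{shat}.

\section{Proofs}\label{sec5}

\subsection{Known results and preliminary lemmas}

The first result is the extension theorem of Ohsawa and Takegoshi \cite{OT}, in the form given by Ohsawa \cite{Oh}, applied to a single point of $\C$.

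\begin{Theorem}[Ohsawa--Takegoshi]\label{OT}
There is a numerical constant $C_0$ such that, for every subharmonic function $\psi$ on $\C$ and every $z_0$ with $\psi(z_0)=0$, some entire function $G$ satisfies
\[
G(z_0)=1\qquad\text{and}\qquad\int_\C\frac{|G(z)|^2e^{-\psi(z)}}{(1+|z-z_0|^2)^2}\,dx\,dy\le C_0 .
\]
\end{Theorem}

The second one is Theorem 4.1.9 of H\"ormander \cite{Hor}.

\begin{Theorem}[Compactness]\label{compact}
Let $(u_k)$ be subharmonic functions on $\C$, uniformly bounded above on each compact set. Either $u_k\to-\infty$ uniformly on compact sets, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence, $\limsup_k\sup_Hu_k\le\sup_Hu$ for every compact set $H$.
\end{Theorem}

The third one is due to Fan \cite{Fan}.

\begin{Theorem}[Minimax]\label{minimax}
Let $\mathcal G$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal H$ be a convex set. Let $\Psi:\mathcal G\times\mathcal H\to\R$ be concave and upper semicontinuous in its first argument, and convex in the second. Then $\max_{\mathcal G}\inf_{\mathcal H}\Psi=\inf_{\mathcal H}\max_{\mathcal G}\Psi$.
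\end{Theorem}

We use the maximum principle in the following form (see \cite{Ran}). Let $v$ be subharmonic and bounded above on a domain whose complement contains a disc. If $\limsup v\le0$ at every finite boundary point, then $v\le0$. We also use Hoeffding's inequality \cite{Hoe}, and the inequalities of Rosenthal and of von Bahr and Esseen, which are recalled in Section 5.1 of \cite{DTT}.

\begin{Lemma}\label{majorant}
A subharmonic function $u$ on $\C$ belongs to $\mathcal U(a,b)$ if and only if $u\le\bar u$, where
\[
\bar u(z)=\min\big\{|z|^2-a,\ y^2+b,\ y^2+2\sqrt b\,|y|\big\}.
\]
\end{Lemma}

\begin{proof}
The condition is clearly sufficient. Conversely, let $u\in\mathcal U(a,b)$. On the strip $0<y<\sqrt b$, the function $u-2\sqrt b\,y$ is bounded above, and it is nonpositive on both edges. So it is nonpositive on the strip. The strip $-\sqrt b<y<0$ is treated in the same way. For $|y|\ge\sqrt b$, we have $b\le2\sqrt b\,|y|$.
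\end{proof}

From now on we extend the second part of the sample to an infinite sequence of independent blocks, so that \eqref{shat} makes sense for every $M$. Let $\E'$ be the conditional expectation given the pilot sample. For $j,k\notin\mathcal S$, set
\[
\theta_j=\Lambda\E'\xi_1^{(j)},\qquad R_{jk}=\Lambda\E'\big(\xi_1^{(j)}\xi_1^{(k)}\big).
\]

\begin{Lemma}\label{pilot}
Assume \eqref{regime}, {\rm(M)} and {\rm(D)}. For large $n$, there is an event $\mathcal E$, determined by the pilot sample and of probability at least $1-2/p$, on which $\mathcal S\subset\Ms$ and, for all distinct $j,k\notin\mathcal S$,
\begin{enumerate}
\item[\rm(i)] $R_{jj}\le1$ and $\theta_j=(1+o(1))\sqrt n\,r_j$;
\item[\rm(ii)] $|R_{jk}|\le d_{jk}$ if $j,k$ are inactive, and $|R_{jk}|\le d_{jk}+o(1)$ if $j,k$ are active.
\end{enumerate}
\end{Lemma}

\begin{proof}
The variable $U_j$ is the $U$-statistic with kernel $\frac12(X^{(j)}_1-X^{(j)}_2)(Y_1-Y_2)$. Its Hoeffding decomposition is
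\[
U_j=\frac1m\sum_{i}\tilde X_i^{(j)}\tilde Y_i-\frac1{m(m-1)}\sum_{i\ne i'}\tilde X_i^{(j)}\tilde Y_{i'} .
\]
Hence $\E U_j=c_j$ and
\begin{equation}\label{blockcov}
\E(U_jU_k)=c_jc_k+\frac{\Cov(\zeta_j,\zeta_k)}m+\frac{\Var(Y)\Cov(X^{(j)},X^{(k)})+c_jc_k}{m(m-1)} .
\end{equation}
By (M), the second moment $v_j=\E U_j^2$ satisfies
\begin{equation}\label{vj}
\max\big(c_j^2,\ \sigma_j^2/m\big)\le v_j\le c_j^2+(1+C/m)\,\sigma_j^2/m .
\end{equation}
The kernel has $L^\nu$ norm at most $K\sigma_j$. Moreover, $U_j$ is the average, over the permutations of the block, of means of $\lfloor m/2\rfloor$ independent copies of the kernel. Rosenthal's inequality thus gives $\|U_j\|_\nu\le|c_j|+C\sigma_j/\sqrt m\le C\sqrt{v_j}$.

Consider one group of $m^6$ blocks. By Chebyshev's inequality, the average of $U_j$ is within $2m^{-3}\sqrt{v_j}$ of $c_j$ with probability at least $3/4$. Let $\nu'=\min(\nu/2,2)$. By the von Bahr--Esseen inequality, the average of $U_j^2$ is within $\delta_nv_j$ of $v_j$, except on an event of probability at most $C\delta_n^{-\nu'}m^{-6(\nu'-1)}$. This is less than $1/4$ for large $n$. By Hoeffding's inequality, each median satisfies the corresponding bound with probability at least $1-e^{-J/8}\ge1-p^{-2}$. So the event
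\[
\mathcal E=\big\{|\widehat c_j-c_j|\le2m^{-3}\sqrt{v_j}\ \text{ and }\ |\widehat v_j-v_j|\le\delta_nv_j\ \text{ for all }j\big\}
\]
has probability at least $1-2/p$.

Suppose that $\mathcal E$ holds and that $n$ is large. If $c_j=0$, then $j\notin\mathcal S$. If $j\notin\mathcal S$, then $|c_j|\le2m^{-2}\sqrt{v_j}$, and \eqref{vj} yields $v_j=(1+o(1))\sigma_j^2/m$ and $|r_j|\le3m^{-5/2}$. Item (i) follows, because $\widehat v_j\ge(1-\delta_n)v_j$, $\widehat v_j\sim v_j$ and $\Lambda m\sim n$. Finally, for the pairs concerned by (D), \eqref{blockcov} and \eqref{vj} give
\[
|R_{jk}|\le\frac{m\,|\E(U_jU_k)|}{\sigma_j\sigma_k}\le d_{jk}+K|r_j|+K|r_k|+2m|r_jr_k| ,
\]
which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We have $\Prob(M>N)\le N^{-1/3}\to0$, so we may define $\widehat s$ by \eqref{shat} for every $M$. We work on the event $\mathcal E$ of Lemma \ref{pilot}. Set $f_1=f-1$, so that $\widehat{f_1}=\widehat f-1$. Since $\mathcal S\subset\Ms$,
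\[
\widehat s-s=T_0+T_1,\qquad T_0=\sum_{j\notin\Ms}\widehat f\big(\xi^{(j)}\big),\qquad T_1=\sum_{j\in\Ms\setminus\mathcal S}\widehat{f_1}\big(\xi^{(j)}\big).
\]

\subsubsection*{Study of the term $T_0$}
For inactive $j,k$, we have $\theta_j=\theta_k=0$ and $|R_{jk}|\le1$. Since $f(0)=0$, Lemma \ref{fock} and Lemma \ref{testfunction}(i) give
\[
\big|\E'\big[\widehat f(\xi^{(j)})\widehat f(\xi^{(k)})\big]\big|\le|R_{jk}|\,\E|f(W)|^2\le|R_{jk}|\,\frac{p^{-2a-2\eta}}{1-\kappa}.
\]
We sum over $j$ and $k$, using Lemma \ref{pilot} and $p^{1-2a}=s_0^2$. We get
\begin{equation}\label{T0}
\E'T_0^2\le CD\,p^{-2\eta}s_0^2 .
\end{equation}

\subsubsection*{Study of the term $T_1$}
Let $j\in\Ms\setminus\mathcal S$. By (S) and Lemma \ref{pilot}(i), $|\theta_j|\ge\sqrt{2\rho L}-\eta\sqrt L$ for large $n$. By Lemma \ref{testfunction},
\[
|f_1(\theta_j+z)|\le2p^{b-\eta}e^{\kappa|z|^2/2}\ \text{ on }\C,\qquad|f_1(\theta_j+z)|\le p^{-\eta}\ \text{ if }|z|\le\eta\sqrt L .
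\]
The first bound gives $\E|f_1(\theta_j+W)|^2\le Cp^{-2\eta}s_0$. As $|W|^2$ is a standard exponential variable, the two bounds give, for $0<\delta\le1/2$,
\[
\E\big|f_1(\theta_j+\sqrt\delta\,W)\big|^2\le p^{-2\eta}+4p^{2b}\int_{\eta^2L/\delta}^\infty e^{-w/2}\,dw=p^{-2\eta}+8p^{2b-\eta^2/(2\delta)} .
\]
Fix $\delta$ so small that this is at most $9p^{-2\eta}$. By \eqref{iso}, \eqref{norm} and the Cauchy--Schwarz inequality, for $j,k\in\Ms\setminus\mathcal S$,
\[
\big|\E'\big[\widehat{f_1}(\xi^{(j)})\widehat{f_1}(\xi^{(k)})\big]\big|\le
\begin{cases}9p^{-2\eta}&\text{if }|R_{jk}|\le\delta,\\ Cp^{-2\eta}s_0&\text{in all cases.}\end{cases}
\]
For large $n$ and $k\ne j$, the inequality $|R_{jk}|>\delta$ forces $d_{jk}>\delta/2$. So, for each $j$, at most $1+2D/\delta$ indices $k$ need the second bound. Consequently
\begin{equation}\label{T1}
\E'T_1^2\le Cp^{-2\eta}\big(s^2+Dss_0\big).
\end{equation}

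By \eqref{T0}, \eqref{T1} and Markov's inequality, the probability in the theorem is at most $N^{-1/3}+2/p+CDp^{-\eta}$. This tends to $0$ by \eqref{regime}. \qed

\subsection{Proof of Theorem \ref{lower}}
Choose $\rho'\in(\rho,\rho^*(\beta))$. By \eqref{strict}, $\rho'<\beta$. Set
\[
t=\sqrt{2\rho'L},\qquad\alpha=p^{-\beta},\qquad A=8B^2 .
\]
Since $L=o(n)$, for large $n$ the law \eqref{submodel} belongs to $\mathcal P_n(\rho)$ whenever all its parameters $\theta_j$ lie in $\{0\}\cup[t,\infty)$.

\subsubsection*{Reduction to two mixtures}
Let $\mu$ be a finitely supported probability on $[t,\infty)$, and let $k\in\{2,A\}$. Draw the $\theta_j$'s independently from $(1-k\alpha)\delta_0+k\alpha\mu$. The sufficient statistics $Z_j$ are then i.i.d.\ with density
\[
q_{k,\mu}=(1-k\alpha)\varphi+k\alpha\int\varphi_\theta\,\mu(d\theta),
\]
and $s$ is binomial with mean $ks_0$. With probability tending to one, $s\in[s_0,3s_0]$ if $k=2$, and $s\in[7B^2s_0,9B^2s_0]$ if $k=A$. An estimator that falls in $[s/B,Bs]$ is thus below $5Bs_0$ in the first case, and above it in the second. Let
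\[
\Delta(\mu,\mu')=\int\frac{(q_{A,\mu'}-q_{2,\mu})^2}{q_{A,\mu'}+q_{2,\mu}} .
\]
This quantity dominates the squared Hellinger distance $\int(\sqrt{q_{A,\mu'}}-\sqrt{q_{2,\mu}})^2$. So the total variation distance between the two laws of $(Z_1,\ldots,Z_p)$ is at most $\sqrt{p\Delta(\mu,\mu')}$. It is therefore enough to prove that $p\inf_{\mu,\mu'}\Delta(\mu,\mu')\to0$.

Suppose that this fails. Then there is $\delta>0$ such that $\inf\Delta\ge\delta/p$ along a subsequence, to which we restrict ourselves. We shall deduce that $\rho^*(\beta)\le\rho'$, which is a contradiction. The constants may now depend on $A$ and $\delta$.

\subsubsection*{Duality}
For $g$ in the unit ball of $L^\infty(\R)$, which is weak-$*$ compact, set
\[
\Psi(g;\mu,\mu')=2\int g\,(q_{A,\mu'}-q_{2,\mu})-\int g^2\,(q_{A,\mu'}+q_{2,\mu}).
\]
This is affine in $(\mu,\mu')$ and concave in $g$. It is weak-$*$ upper semicontinuous in $g$, because $\int g^2q=\sup_{g'\in L^\infty}\int(2gg'-g'^2)q$ for every density $q$. Its maximum in $g$ is $\Delta(\mu,\mu')$, attained at $(q_{A,\mu'}-q_{2,\mu})/(q_{A,\mu'}+q_{2,\mu})$. By Theorem \ref{minimax}, a single function $g$ satisfies $\Psi(g;\mu,\mu')\ge\delta/p$ for all $\mu,\mu'$.

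Let $h(\theta)=\int g\,(\varphi_\theta-\varphi)$. Taking point masses for $\mu$ and $\mu'$, we obtain, for large $n$ and all $\theta,\theta'\ge t$,
\[
2\alpha\big(Ah(\theta')-2h(\theta)\big)\ge\frac\delta p+\int g^2\varphi+\alpha\int g^2\varphi_\theta .
\]
In particular $h(\theta)\le Ah(t)/2$. With $\theta'=\theta$, we see that $h(\theta)>0$ and that the right hand side is at most $2A\alpha h(\theta)$. This gives $1/h(t)\le Cs_0$. Since $\alpha s_0=p^{-2a}$, the function $g_1=g/h(t)$ satisfies
\begin{equation}\label{g1}
\int g_1^2\varphi\le Cp^{-2a},\qquad\int g_1^2\varphi_\theta\le Cp^{2b}\quad(\theta\ge t).
\end{equation}

\subsubsection*{An entire function}
Define $F(z)=\int_0^\infty g_1(w)\varphi(w-z)\,dw$. It is entire, and bounded on $\R$. If $w$ and $x$ have opposite signs, then $\varphi_x(w)\le\varphi(w)$. Moreover $\int|g_1|\varphi\le Cp^{-a}$. It follows that $F(\theta)=h(\theta)/h(t)+O(p^{-a})$ uniformly in $\theta\ge t$, so that, for large $n$,
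\begin{equation}\label{Freal}
F(t)\ge\tfrac12,\qquad|F|\le A\ \text{ on }[t,\infty),\qquad|F|\le Cp^{-a}\ \text{ on }(-\infty,0].
\end{equation}

Next, $|F(z)|\le e^{y^2/2}\int_0^\infty|g_1|\varphi_x$, and we bound the last integral in two ways. As $\int\varphi_x^2/\varphi=e^{x^2}$, the Cauchy--Schwarz inequality and \eqref{g1} bound it by $Cp^{-a}e^{x^2/2}$. It is also at most $Cp^b$. For $x\ge t$, this follows from \eqref{g1}. For $x<t$, we have $\varphi_x\le\varphi_t$ on $[t,\infty)$, and $\varphi_x\le e^{t^2/2}\varphi\le p^\beta\varphi$ on $[0,t]$. Since $\beta-2a=2b$, \eqref{g1} again gives $\int_0^\infty g_1^2\varphi_x\le Cp^{2b}$. Hence, for some constant $C_1\ge1$,
\begin{equation}\label{Fcomplex}
|F(z)|\le C_1e^{y^2/2}\min\big(p^{-a}e^{x^2/2},\ p^b\big).
\end{equation}

\subsubsection*{Passage to the limit}
Let $\|F\|=\sup_\R|F|\ge1/2$, and set
\[
u_n(z)=\frac1L\log\frac{|F(\sqrt{2L}\,z)|}{2C_1\|F\|}.
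\]
By \eqref{Fcomplex}, $u_n\in\mathcal U(a,b)$. By \eqref{Freal}, $\sup_{[0,t]}|F|\ge\|F\|/(2A)$, so the supremum of $u_n$ on $H=[0,\sqrt{\rho'}]$ is at least $-C/L$. By Theorem \ref{compact}, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$ with $\sup_Hu\ge0$.

By Lemma \ref{majorant}, $u\le\bar u$ almost everywhere. Since $\bar u$ is continuous, the sub-mean value inequality extends this to every point, and $u\in\mathcal U(a,b)$. Being upper semicontinuous, $u$ attains its supremum on $H$ at some point $\tau$. Then $u(\tau)=0$, and $\tau>0$ because $u(0)\le-a$. Thus $\rho^*(\beta)\le\tau^2\le\rho'$, which is the desired contradiction. \qed

\subsection{Proof of Lemma \ref{fock}}
Formula \eqref{norm} follows from the Taylor expansion of $f$ at $\theta$, since $\E(W^k\overline W^{\,l})$ equals $k!$ if $k=l$, and $0$ otherwise.

Conditioning on $M$, we have for all complex $z,w$
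\[
\E\prod_{l\le M}(1+z\xi_l)(1+w\xi_l')=\exp(z\theta+w\theta'+zwR).
\]
The same formula with absolute values shows that the left hand side can be expanded term by term. Comparing the coefficients gives
\[
\E\big[e_j(\xi)e_l(\xi')\big]=\sum_{k\le\min(j,l)}\frac{R^k}{k!}\,\frac{\theta^{j-k}}{(j-k)!}\,\frac{\theta'^{\,l-k}}{(l-k)!}.
\]
We obtain \eqref{iso} by multiplying by $f^{(j)}(0)f^{(l)}(0)$ and summing over $j$ and $l$.

To justify the use of Fubini's theorem, make the same computation with $|\xi_l|$, $|\xi_l'|$ and $\bar f(z)=\sum_k|f^{(k)}(0)|z^k/k!$. All the terms are then nonnegative, and $\Lambda\E|\xi_1\xi_1'|\le1$. By Cauchy's estimates, $|\bar f(z)|\le Ce^{\kappa'|z|^2/2}$ for any $\kappa'\in(\kappa,1)$. So the sum is finite, by \eqref{norm} and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{testfunction}}
Take $u\in\mathcal U(a,b)$ and $\tau\in(0,\sqrt\rho)$ with $u(\tau)=0$. Choose $\lambda>1$ and $d\in(0,\tau)$ with $\lambda(\tau+d)<\sqrt\rho$. Choose $\epsilon>0$ with $\kappa:=(1+2\epsilon)/\lambda^2<1$. Finally, choose $\gamma\in(0,1)$ so close to $1$ that
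\[
a_1:=\gamma a+\epsilon\tau^2/2>a,\qquad\text{and set}\qquad b_1:=\gamma b<b .
\]

\subsubsection*{A nonnegative function concentrated near $\tau$}
Let $G$ be given by Theorem \ref{OT} with $\psi=\gamma Lu$ and $z_0=\tau$. On the disc with centre $z$ and radius $1/(L(1+|z|))$, the function $L\bar u$ varies by at most $C$. The sub-mean value inequality for $|G|^2$ on this disc and Lemma \ref{majorant} give
\[
|G(z)|^2\le CL^2(1+|z|)^6p^{\gamma\bar u(z)} .
\]
The entire function $F(z)=G(z)\overline{G(\bar z)}\,p^{-\epsilon(z-\tau)^2}$ is nonnegative on $\R$, equals $1$ at $\tau$, and satisfies
\begin{equation}\label{Fbound}
|F(z)|\le CL^2(1+|z|)^6\,p^{\,\gamma\bar u(z)+\epsilon y^2-\epsilon(x-\tau)^2}.
\end{equation}
On the disc $|z-\tau|\le1/L$ we have $\bar u\le C/L$, and so $|F|\le CL^2$. By Cauchy's estimates, $|F'|\le CL^3$ on the disc of half this radius. Therefore
\[
I:=\int_\R F(x)\,dx\ge cL^{-3}.
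\]
We define
\[
g(z)=\frac1I\int_0^zF(w)\,dw,\qquad f(z)=g\Big(\frac z{\lambda\sqrt{2L}}\Big)+g\Big(\frac{-z}{\lambda\sqrt{2L}}\Big).
\]
The function $f$ is entire, real on $\R$, and vanishes at $0$. We check that (i)--(iii) hold for large $p$ if $\eta$ is small enough.

\subsubsection*{Proof of (i)}
Since $-(x-\tau)^2\le x^2-\tau^2/2$, the exponent in \eqref{Fbound} is at most $(1+\epsilon)|z|^2-a_1$. We integrate along the segment $[0,z]$, and absorb the polynomial factor in $p^{\epsilon|z|^2}$. This gives $|g(z)|\le CL^5p^{(1+2\epsilon)|z|^2-a_1}$, and hence $|f(z)|\le CL^5p^{-a_1}e^{\kappa|z|^2/2}$. So (i) holds if $\eta<a_1-a$.

\subsubsection*{Proof of (ii)}
We have $|g|\le1$ on $\R$. Moreover $(1+|z|)^6p^{-\epsilon(x-\tau)^2}\le C(1+|y|)^6$ and $\bar u(z)\le y^2+b$. Integrating from $x$ to $x+iy$, we get $|g(z)|\le CL^5p^{(1+2\epsilon)y^2+b_1}$. So (ii) holds if $\eta<b-b_1$.

\subsubsection*{Proof of (iii)}
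Choose $y_0>0$ with $(1+\epsilon)y_0^2+2\sqrt b\,y_0\le\epsilon d^2/4$. If $|x-\tau|\ge d$ and $|y|\le y_0$, then \eqref{Fbound} yields
\[
|F(z)|/I\le CL^5p^{-\epsilon d^2/2}\,(1+|x|)^6p^{-\epsilon(x-\tau)^2/4}.
\]
In particular, the probability density $F/I$ gives mass at most $CL^5p^{-\epsilon d^2/2}$ to $\{|x-\tau|\ge d\}$, a set that contains $(-\infty,0]$. We integrate first along $\R$, and then vertically. For $x\ge\tau+d$ and $|y|\le y_0$, we find
\[
|g(z)-1|+|g(-z)|\le CL^5p^{-\epsilon d^2/2}.
\]
Since $f$ is even, $|f(z)-1|\le CL^5p^{-\epsilon d^2/2}$ when $|x|\ge\lambda(\tau+d)\sqrt{2L}$ and $|y|\le\lambda y_0\sqrt{2L}$. As $\lambda(\tau+d)<\sqrt\rho$, (iii) holds for small $\eta$. \qed

\subsection{Proof of Proposition \ref{bounds}}
The two bounds in \eqref{fourpi} use the same observation. If $Q$ is holomorphic and $h=2\re\int Q$, then $\partial_xh=2\re Q$ and $\partial_yh=-2\im Q$. So $h$ and $|z|^2$ have the same gradient at $z$ if and only if $Q(z)=\bar z$. We take for $Q$ the Schwarz function (see \cite{Dav}) of a hyperbola, and then that of a Cassini oval.

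\subsubsection*{The lower bound in \eqref{fourpi}}
Let $t=\sqrt{4a/\pi}$ and
\[
\Omega=\{x>0,\ x^2-y^2>t^2/2\}\setminus[t,\infty),\qquad h(z)=2\re\int_t^z\sqrt{t^2-w^2}\,dw ,
\]
with the principal square root. The function $h$ is harmonic on $\Omega$ and continuous on its closure. It vanishes on $[t,\infty)$ and is negative on $[t/\sqrt2,t)$. On the branch of hyperbola that bounds $\Omega$, we have $\sqrt{t^2-z^2}=\bar z$, so $h-|z|^2$ is constant there. At the vertex,
\[
h(t/\sqrt2)=-2\int_{t/\sqrt2}^t\sqrt{t^2-x^2}\,dx=\frac{t^2}2-\frac{\pi t^2}4 .
\]
Thus $h=|z|^2-a$ on the hyperbola.

Let $u\in\mathcal U(a,b)$. Then $u-h\le0$ on $\partial\Omega$, and $u-h\le C(1+|z|^2)$ on $\Omega$. The set $\Omega\cap\{y>0\}$ lies in the sector $0<\arg z<\pi/4$, and $u-h$ is bounded above on its boundary. In this sector, $\re\big((e^{-i\pi/8}z)^3\big)\ge c|z|^3$. Subtracting an arbitrarily small multiple of this harmonic function and applying the maximum principle, we see that $u-h$ is bounded above on $\Omega\cap\{y>0\}$. The same holds on $\Omega\cap\{y<0\}$, and hence on $\Omega$. The maximum principle now gives $u\le h$ on $\Omega$.

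It follows that $u<0$ on $(t/\sqrt2,t)$. On $[0,t/\sqrt2]$, we have $u\le t^2/2-a<0$. Therefore $\rho^*(\beta)\ge t^2=4a/\pi$.

\subsubsection*{The upper bound in \eqref{fourpi}}
For $\tau>0$, let
\[
Q(z)=\sqrt{b\,\frac{\tau^2-z^2}{b+z^2}}\,,\qquad h(z)=2\re\int_\tau^zQ(w)\,dw\qquad\big(x>0,\ z\notin[\tau,\infty)\big).
\]
On this simply connected domain the fraction avoids $(-\infty,0]$, so $Q$ is holomorphic and $\re Q>0$. Also $\im Q<0$ when $y>0$, and
\begin{equation}\label{cassini}
\big(Q(z)^2+b\big)\big(z^2+b\big)=b(b+\tau^2).
\end{equation}
Apply Jensen's inequality with the density proportional to $\sqrt{\tau^2-x^2}$ on $[0,\tau]$, under which $x^2$ has mean $\tau^2/4$. We get
\begin{equation}\label{jensen}
\frac{\pi\tau^2}4\Big(1+\frac{\tau^2}{4b}\Big)^{-1/2}\le\int_0^\tau Q(x)\,dx\le\frac{\pi\tau^2}4 .
\end{equation}
By continuity, we can choose $\tau$ such that $\int_0^\tau Q=a$.

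Let $\mathcal O=\{|z^2+b|^2\le b(b+\tau^2)\}$. It is the preimage under $z\mapsto z^2$ of a disc that contains $[-b,0]$ in its interior and does not meet $[\tau^2,\infty)$. So $\partial\mathcal O$ is a smooth closed curve. By \eqref{cassini}, $Q(z)=\bar z$ on the arc $\partial\mathcal O\cap\{x>0\}$, and $h-|z|^2$ is constant on this arc. By \eqref{cassini} again, $Q$ is a decreasing involution of $[0,\tau]$. Its fixed point $x_0$ lies on the arc, and the symmetry of its graph gives
\[
a=\int_0^\tau Q=x_0^2+2\int_{x_0}^\tau Q=x_0^2-h(x_0).
\]
Hence $h=|z|^2-a$ on the arc. We extend $h$ by continuity to $\{x\ge0\}$, and define
\[
u(z)=|z|^2-a\ \text{ on }\mathcal O,\qquad u(z)=h(|x|+iy)\ \text{ outside }\mathcal O .
\]
Then $u(\tau)=0$. Let $\Gamma=\{x\in\R\,;\,|x|\ge\tau\}$. We check that $u\in\mathcal U(a,b)$.

\emph{Subharmonicity.} On the imaginary axis outside $\mathcal O$, the boundary values of $Q$ are purely imaginary. So $\partial_xh=0$ there, and $u$ is harmonic across this axis. Off $\Gamma$, the function $u$ is thus $C^1$, with Laplacian $4$ inside $\mathcal O$ and $0$ outside. On $\Gamma$ we have $u=0$. Near a point of $\Gamma\setminus\{\pm\tau\}$ we have $u\ge0$, because $h$ is even in $y$ and $\partial_yh>0$ for $y>0$. So the sub-mean value inequality holds at such a point. The points $\pm\tau$ are removable, since $u$ is continuous.

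\emph{The bound on $\R$.} The function $u$ is even, increases on $[0,\tau]$ and vanishes on $\Gamma$. So $u\le0$ on $\R$.

\emph{The bound by $|z|^2-a$.} The function $|z|^2-a-u(z)$ vanishes on $\mathcal O$. It is positive on $\Gamma$, as $a<\tau^2$. It tends to $+\infty$ at infinity, where $Q$ is bounded. A negative minimum would therefore be a critical point $z\notin\mathcal O\cup\Gamma$, and we may assume that $x\ge0$. Then $Q(z)=\bar z$, and \eqref{cassini} forces $z\in\partial\mathcal O$, which is a contradiction.

\emph{The bound by $y^2+b$.} In the first quadrant, $Q(z)=-i\sqrt b+O(|z|^{-2})$ at infinity. So $u-2\sqrt b\,y$ is bounded above on the upper half-plane, and it is nonpositive on $\R$. By the maximum principle and by symmetry, $u\le2\sqrt b\,|y|\le y^2+b$.

We conclude that $\rho^*(\beta)\le\tau^2$. Write $\tau^2=4aT/\pi$. By \eqref{jensen}, $T\ge1$ and $T-1/T\le a/(\pi b)$. Since $2\log T\le T-1/T$, we get $T\le\exp(a/(2\pi b))$, which is the announced bound.

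\subsubsection*{The upper bound in \eqref{strict}}
For small $\epsilon>0$, consider the subharmonic function
\[
u(z)=y^2-(x-1)^2+\epsilon v(z),\qquad v(z)=\tfrac15\log\big|e^{5(z-1)}\big(2-e^{5(z-1)}\big)\big| .
\]
We have $u(1)=0$. For real $x$, we have $v(x)\le0$ if $x-1\le\frac15\log2$, and $v(x)\le2(x-1)$ otherwise. So $u\le0$ on $\R$ as soon as $\epsilon\le\frac1{10}\log2$.

Since $\frac15\log3<\frac14$, we have $v(z)\le(x-1)+(x-1)_++\frac14$ on $\C$. This is at most $2|x-\frac12|-\frac14$, and also at most $2|x-1|+\frac14$. Hence, for small $\epsilon$,
\begin{align*}
u(z)-|z|^2&\le-\tfrac12-2\big(x-\tfrac12\big)^2+2\epsilon\big|x-\tfrac12\big|-\tfrac\epsilon4\le-\tfrac12-\tfrac\epsilon8,\\
u(z)-y^2&\le-(x-1)^2+2\epsilon|x-1|+\tfrac\epsilon4\le\epsilon .
\end{align*}
Take also $\epsilon\le b$, and let $\tau^2=a/(\frac12+\frac\epsilon8)$, so that $\tau^2<2a<1$. The function $z\mapsto\tau^2u(z/\tau)$ belongs to $\mathcal U(a,b)$ and vanishes at $\tau$. Thus $\rho^*(\beta)<2a=2\beta-1$.

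\subsubsection*{The lower bound in \eqref{strict}}
For $\beta\le3/4$, it follows from \eqref{fourpi}. Let $\beta>3/4$, and let $u\in\mathcal U(a,b)$ vanish at $\tau>0$. The subharmonic function
\[
u(z)+(x-\sqrt\beta)^2-y^2-b
\]
is bounded above on the strip $\sqrt\beta/2\le x\le\sqrt\beta$. It is nonpositive on the right edge, because $u\le y^2+b$. It is nonpositive on the left edge, because $u\le|z|^2-a$ and $a+b=\beta/2$. So $u(x)\le b-(\sqrt\beta-x)^2$ on $[\sqrt\beta/2,\sqrt\beta]$. As $\tau^2\ge a>\beta/4$, we deduce that $\tau\ge\sqrt\beta-\sqrt b$.

Finally, let $w=\sqrt{1-\beta}<1/2$. Then $1-\sqrt\beta=w^2/(1+\sqrt\beta)\le0.27\,w<(1-1/\sqrt2)\,w$. This means that $\sqrt\beta-\sqrt b>1-w=\sqrt{\rho_{\rm det}(\beta)}$, and the proof is complete. \qed

\end{document}
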